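# Packing group Steiner trees with congestion two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph and $\mathscr R$ a collection of $k\ge2$ nonempty vertex sets, called groups, with no vertex common to all of them. A group Steiner tree is a subtree of $G$ that meets every group. Let $\tau$ be the least number of edges whose removal destroys all such trees. We prove that $G$ has at least $\tau/k^{c}$ group Steiner trees, repetitions allowed, that together use each edge at most twice. Here $c$ is an absolute constant. The linear dependence on $\tau$ is optimal, and "twice" cannot be replaced by "once" even for three groups. The proof is existential.

*Keywords:* Group Steiner tree; Blocking clutters; Half-integral packing; Erdős–Pósa property

## 1. Introduction

By the theorem of Nash-Williams and Tutte, a $2t$-edge-connected graph has $t$ edge-disjoint spanning trees. Kriesell [10] conjectured the same for Steiner trees. Lau [11] proved that connectivity linear in $t$ between the terminals suffices, and his constant was later improved, for instance in [7].

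Reich and Widmayer [15] generalized Steiner trees by replacing the terminals with a collection $\mathscr R$ of vertex sets, the *groups*. An *$\mathscr R$-tree* is a subtree that meets every group. Ferreira and de Oliveira Filho [8] based their formulation of this problem on *$\mathscr R$-partitions*, the partitions of the vertex set in which every part misses some group. They observed that minimal $\mathscr R$-trees and minimal $\mathscr R$-partitions form a blocking pair. This suggests a question that they did not ask. If every $\mathscr R$-partition cuts many edges, are there proportionally many nearly disjoint $\mathscr R$-trees?

Rounding results such as that of Garg et al. [9] bear on fractional packings. For integral packings, the closest result we know is Liu's half-integral Erdős–Pósa theorem for rooted topological minors [12]. Applied to the line graph, it gives $t$ trees using each edge at most twice once every $\mathscr R$-partition cuts $f(k,t)$ edges. Here $k=|\mathscr R|$, and no explicit bound on $f$ is stated. Routing methods such as that of Chuzhoy and Li [5] also reach congestion two, but they lose a factor polylogarithmic in the number of demands.

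In this paper, we show that one can take $f(k,t)=k^{c}t$ for an absolute constant $c$. The loss thus depends neither on $t$ nor on the size of the graph.

The proof contracts well-linked clusters, as is usual in routing [5]. A cluster with a large boundary can serve many trees, by Chuzhoy's work on the excluded grid theorem [4]. Each of the other clusters is given to at most two trees, chosen by means of the theorem of Marcus, Spielman and Srivastava [13]. For an earlier use of that theorem to control cuts, see [1].

## 2. The packing problem

In this section we define the packing numbers, show that edge-disjoint trees are too much to ask for, and reduce the problem to subcubic graphs. Graphs are finite and may have parallel edges. We write $\delta(Y)$ for the set of edges leaving $Y$.

### 2.1. The problem and a first packing

Let $\mathscr R=\{R_1,\dots,R_k\}$ consist of nonempty groups with no common vertex. Let $\tau$ be the least number of edges between different parts of an $\mathscr R$-partition. A family of subgraphs has *congestion* $h$ if each edge lies in at most $h$ of them. Let $\nu_h$ be the largest size of a family of $\mathscr R$-trees with congestion $h$, repetitions allowed. Clearly $\nu_h\le h\tau$.

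A *route* consists of vertices $r_j\in R_j$, $1\le j\le k$, and a path from $r_i$ to $r_{i+1}$ for each *layer* $i=1,\dots,k-1$. Routes are *independent* if, in each layer, their paths are edge-disjoint.

**Proposition 1.** *There are $\tau$ independent routes. In particular, $\nu_{k-1}\ge\tau$.*

**Proof.** Take $k-1$ copies of $G$ with unit capacities. Using edges of infinite capacity, join a source to $R_1$ in the first copy and a sink to $R_k$ in the last. For $1\le i\le k-2$, join in the same way the copies $i$ and $i+1$ of each vertex of $R_{i+1}$. An integral flow decomposes into paths, each of which contains a route's path in every layer, provided the infinite edges are directed towards the sink. We direct them so.

Consider a finite cut, with source side $X_i$ in copy $i$, and put $X_k:=\emptyset$. Let $V_j$ be the set of vertices $v$ for which $j$ is the least index with $v\notin X_j$. Then $V_j\cap R_j=\emptyset$, so the nonempty sets $V_j$ form an $\mathscr R$-partition. An edge between $V_i$ and $V_j$, $i<j$, lies in $\delta(X_i)$. Hence the cut has capacity at least $\tau$. □

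### 2.2. Subcubic instances

Let $\Gamma_m$ be obtained from the $m\times m$ grid by attaching a leaf to each vertex of the top row and then replacing each vertex of degree four by a 4-cycle. This graph is planar and subcubic. Call two sets of equal size *linked* if edge-disjoint paths join them bijectively. By Menger's theorem, any two disjoint sets of equally many leaves of $\Gamma_m$ are linked.

The following is the familiar planar obstruction.

**Proposition 2.** *There are instances with $k=3$, $\nu_1=1$ and $\tau$ arbitrarily large.*

**Proof.** In $\Gamma_{3n}$, let the groups be three consecutive runs of $n$ leaves. There are $n$ independent routes, so $2\tau\ge\nu_2\ge n$. Two edge-disjoint minimal $\mathscr R$-trees would be vertex-disjoint subdivided claws. In the outer face, add for each group a vertex adjacent to all its members, and then one vertex adjacent to these three. We would obtain a planar graph containing a subdivision of $K_{3,3}$. □

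A *$\lambda$-instance* is a graph with half-edges, called *stubs*, that is subcubic when stubs are counted. It has $\lambda$ stubs of each label $1,\dots,k$. It also comes with $\lambda$ independent routes, each having its own stub of label $j$ at its vertex $r_j$. A *solution* is a connected subgraph incident with stubs of all labels.

We turn $(G,\mathscr R)$ into a $\tau$-instance as follows. Add stubs for the routes of Proposition 1. Replace each vertex of degree $m>3$ by $\Gamma_m$, identifying its edges and stubs with the pendant edges. In layer $i$, the paths form an integral flow from the stubs of label $i$ to those of label $i+1$. This flow extends through each $\Gamma_m$, and decomposing the extended flows gives $\tau$ independent routes.

Solutions of this instance project to connected subgraphs of $G$ that meet all groups, with no increase in congestion. It therefore suffices to pack solutions of $\lambda$-instances.

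## 3. Two tools

In this section we prove one lemma for clusters with a large boundary and one for resolving conflicts. All constants $c_1,c_2,\dots$, and those hidden in $O(\cdot)$, are absolute.

### 3.1. Switching paths in a well-linked graph

A vertex set $X$ is *$\gamma$-well-linked* if $|\delta(Y)|\ge\gamma\min\{|X\cap Y|,|X\setminus Y|\}$ for all vertex sets $Y$. Disjoint subsets of equal size of a 1-well-linked set are linked.

**Theorem 3** (Chuzhoy [4]). *There is a constant $c_1>0$ with the following property. Let $X$ be a $\frac18$-well-linked set of leaves of a subcubic graph. Let $\ell\ge2$ and $w\ge1$ be integers with $|X|\ge w\ell^{c_1}$. Then there are*

- *vertex-disjoint subgraphs $S_0,\dots,S_\ell$;*
- *sets $A_i\subseteq V(S_i)$ of size $w$, with $A_i$ 1-well-linked in $S_i$ and $A_0\subseteq X$;*
- *$w$ vertex-disjoint paths, each starting in $A_0$ and containing exactly one vertex of every $A_i$.*

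This is the path-of-sets system given by the basic construction of [4, Sections 3 and 4], with the boosting of Section 2.4 there. The construction starts from two sets of terminals, and each step replaces the end sets by subsets, which gives $A_0\subseteq X$. We call the $w$ paths *rails*.

We also use the grouping technique [3]. Let $P$ be a set of at least $q$ leaves of a connected subcubic graph. Then $P$ can be covered by vertex-disjoint trees, each containing between $q$ and $3q$ elements of $P$. To find them, root a spanning tree at a leaf, repeatedly cut off a lowest subtree with at least $q$ elements, and add the remainder to the last subtree. We call such a family a *$q$-grouping*.

**Lemma 4.** *There is an integer $c_2$ with the following property. Let $q\ge1$ and $\ell\ge2$ be integers and $\sigma:=q\ell^{c_2}$. Let $J$ be a connected subcubic graph and $P$ a $\frac1q$-well-linked set of at least $\sigma$ leaves. Fix a $\sigma$-grouping of $P$, whose trees we call slots. Let $B\subseteq P$ have at most 10 elements in each slot.*

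*Then $B$ can be partitioned into blocks, each within one slot, and each block $K$ can be given a connected subgraph $C_K\supseteq K$, so that the following holds. For $i=1,\dots,\ell$, let $I_i$ and $O_i$ be any two disjoint sets of blocks of equal size. Then there are paths that join, for each $i$, the subgraphs of $I_i$ bijectively to those of $O_i$, such that all these paths and all the $C_K$ together have congestion two.*

**Proof.** Put $b:=\lfloor10|P|/\sigma\rfloor\ge|B|$. Let $X$ contain one element of $P$ from each tree of a $q$-grouping. Then $|X|\ge b\ell^{c_2}/30$, and we choose $c_2$ so that $|X|\ge100b\ell^{c_1}$.

Suppose $|P\cap Y|\le|P\setminus Y|$. A tree of the $q$-grouping that meets $Y$ has an edge in $\delta(Y)$ or lies inside $Y$. Hence
$$|X\cap Y|\le|\delta(Y)|+|P\cap Y|/q\le2|\delta(Y)|,$$
and $X$ is $\frac12$-well-linked.

Call $Y$ *light* if $|X\cap Y|\le|X|/2$. A light set has $|X\cap Y|\le2|\delta(Y)|$. This has two consequences.

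(a) The union of two light sets, each left by at most $4b$ edges, is light.

(b) A light set $Y$ with $|\delta(Y)|\le b$ contains at most $|\delta(Y)|$ entire slots.

For (b), note that more than $b$ trees of the $q$-grouping lie outside $Y$. So $|P\setminus Y|>q|\delta(Y)|$, which forces $|P\cap Y|\le q|\delta(Y)|$.

Let $T$ be a multiset of vertices outside a set $Y$. The *excess* of $Z\subseteq V(J)\setminus Y$ is $|T\cap Z|-|\delta_{J-Y}(Z)|$. We call $T$ *$h$-free* in $J-Y$ if $|T\cap Z|\le h|\delta_{J-Y}(Z)|$ for every such $Z$ that is light.

*Claim.* Let $Y$ be light, $|\delta(Y)|\le2b$ and $|T|\le b$. Let $Z$ be a light set of maximum excess. Let $T_1$ consist of $T\setminus Z$ and the outer end of each edge of $\delta_{J-Y}(Z)$. Then $|\delta_{J-Y}(Z)|\le b$, the set $Y\cup Z$ is light, and $T_1$ is 1-free in $J-(Y\cup Z)$.

Indeed, the excess of $Z$ is nonnegative, so $|\delta_{J-Y}(Z)|\le b$ and $|T_1|\le b$. At most $3b$ edges leave each of $Z$ and $Y\cup Z$, and $Y\cup Z$ is light by (a). Suppose a light set $Z'$ has positive excess with respect to $Y\cup Z$ and $T_1$. Then $|\delta(Z')|\le4b$, so $Z\cup Z'$ is light. Its excess with respect to $Y$ and $T$ is the sum of the two excesses. This contradicts the choice of $Z$ and proves the claim.

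*Step 1: reaching a 1-free position.* A *state* consists of a light set $Y$, a partition of $B$ into blocks within slots, and for each block $K$ a connected subgraph $C_K$ containing $K$ and a vertex $t_K\notin Y$. We require that

(i) the $C_K$ have congestion two, and each of their edges has an end in $Y$;

(ii) the multiset $T$ of the vertices $t_K$ is 2-free in $J-Y$;

(iii) all but at most $b$ edges of $\delta(Y)$ can be assigned to distinct blocks $K$ so that $t_K$ is the outer end of the edge.

By (iii), $|\delta(Y)|\le2b$ in every state.

To obtain a state, apply the claim to $\emptyset$ and $B$, and let $Y$ be the resulting set $Z$. Each element of $B\setminus Y$ is a block by itself, with a one-vertex subgraph. The other blocks are the nonempty intersections of $B$ with the components of the slots restricted to $Y$. If such a component is not an entire slot, extend it by an edge of its slot that leaves $Y$.

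At most $b$ of these components are entire slots. By (b), every $Y'\subseteq Y$ contains at most $|\delta(Y')|$ of them. By Menger's theorem they can be extended along edge-disjoint paths, which we stop on leaving $Y$. Each edge is now used at most once as a slot edge and once by a path. Thus $T\le2T_1$ as multisets, and (i)–(iii) hold.

Take a state with $Y$ maximal. We show that $T$ is 1-free in $J-Y$. If it is not, the set $Z$ of the claim is nonempty. In $J-Y$, regard $T\cap Z$ as unit supplies and identify all vertices outside $Z$ to a sink. With edge capacities $h$, the cut defined by $Z'\subseteq Z$ has capacity
$$|T\cap(Z\setminus Z')|+h|\delta_{J-Y}(Z')|.$$
For $h=1$ this is least at $Z'=Z$, so some integral flow saturates $\delta_{J-Y}(Z)$. For $h=2$ it is at least $|T\cap Z|$ by (ii), so this flow can be augmented to carry all the supply. Augmentation never decreases the flow on an edge into the sink. Hence each edge of $\delta_{J-Y}(Z)$ carries one or two units.

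Extend the $C_K$ along the flow paths. The new multiset of ends is at most $2T_1$, and each new boundary edge has its own block. We obtain a state with the set $Y\cup Z$, a contradiction.

*Step 2: finding rails.* Take a maximal set $Z\supseteq Y$ with
$$|X\cap Z|\le2|X|/3\quad\text{and}\quad|\delta(Z)\setminus\delta(Y)|\le|X\cap Z|/8.$$
Well-linkedness gives $|\delta(Z)|\ge|X\cap Z|/4$, so $|X\cap Z|\le16b$. The set $X\setminus Z$ is $\frac18$-well-linked in $J-Z$, since otherwise the side of a violating cut with fewer elements of $X$ could be added to $Z$. Apply Theorem 3 in $J-Z$ with $w=7b$.

In $J-Y$ there are edge-disjoint paths from the members of $T$ to distinct vertices of $A_0$. Otherwise some set $Z'$ satisfies
$$|\delta_{J-Y}(Z')|+|A_0\cap Z'|<|T\cap Z'|\le b.$$
Then $|\delta(Z')|\le3b$ and $|X\setminus Z'|>6b$, so $Z'$ is light, contradicting 1-freeness. We call these paths *feeders*.

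*Step 3: entering the rails.* We reroute the feeders by the stable matching argument of [6]. Add an auxiliary pendant edge at each vertex of $A_0$, and extend feeders and rails along these edges. Form a bipartite multigraph on the feeders and rails, with one link for each edge that they share. A feeder prefers earlier edges, and a rail prefers edges nearer its auxiliary end.

Take a stable matching. Every feeder is matched, since its last edge is the first choice of a rail. Let each feeder run until it reaches its matched edge and then follow that rail to $A_0$. The resulting trails are edge-disjoint from one another and from the unmatched rails, because a shared edge would block the matching.

At least $b$ rails are unmatched. In $S_0$, link the ends of the trails to the starts of equally many unmatched rails. Add to each $C_K$ its trail, its path in $S_0$ and its rail. Each block now has its own vertex in every $A_i$, so $I_i$ and $O_i$ can be linked in $S_i$.

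Steps 2 and 3 use only edges of $J-Y$. Each such edge is used at most once by the trails and unmatched rails, and at most once by the paths in $S_0,\dots,S_\ell$. □

### 3.2. Sparsification without conflicts

We use the theorem of Marcus, Spielman and Srivastava [13] in its extension to arbitrary rank, due to Cohen, Bownik and Brändén. The following form is contained in [2, Theorem 1.5].

**Theorem 5.** *Let $A_f$ be finitely many positive semidefinite matrices with $\sum_fA_f\preceq I$ and $\operatorname{tr}A_f\le\theta$. Then some index set $\mathscr F$ satisfies $\|\sum_{f\in\mathscr F}A_f-\frac12\sum_fA_f\|\le2\sqrt\theta+\theta$.*

This can be iterated, as in [14]. While the rescaled sum is at most $2I$, the $i$th halving changes it by $O(\sqrt{2^i\theta})$, and these errors form a geometric series. Hence there is $c_3\in(0,1]$ with the following property. If $0<\eta\le1$ and $r$ is a power of two with $r\theta\le c_3\eta^2$, then some $\mathscr F$ satisfies
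$$\Big\|r\sum_{f\in\mathscr F}A_f-\sum_fA_f\Big\|\le\eta.\tag{1}$$

**Lemma 6.** *There is $c_4>0$ with the following property. Consider finitely many items $f$. Each has a rational weight $w_f>0$, a positive semidefinite matrix $A_f$ of trace at most $\theta$, and a footprint, which is a nonempty set of at most 10 objects called cells. Suppose that $\sum_fw_fA_f\preceq I$, and that the items whose footprints contain any given cell weigh at most $\Lambda$ in total.*

*If $0<\varepsilon<1$ and $\theta\Lambda\le c_4\varepsilon^9$, then there are a set $\mathscr F$ of items with disjoint footprints and a number $0<\rho\le1/\theta$ such that*
$$\rho\sum_{f\in\mathscr F}A_f\succeq\sum_fw_fA_f-\varepsilon I.$$

**Proof.** Split the items into copies of one sufficiently small weight $\omega$. Let $\Pi_f$ be the diagonal 0/1 matrix of the footprint of $f$. The matrices $\omega(A_f\oplus\Lambda^{-1}\Pi_f)$ sum to at most $I$ and have trace at most $11\omega/\Lambda$. Apply (1) to them with $\eta=\varepsilon/2$ and the largest admissible $r$. We get a family $\mathscr F_1$ and a weight $\omega'=\Theta(\varepsilon^2\Lambda)$ with
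$$\Big\|\omega'\sum_{f\in\mathscr F_1}A_f-\sum_fw_fA_f\Big\|\le\varepsilon/2,$$
such that each cell lies in at most $2\Lambda/\omega'$ footprints of $\mathscr F_1$.

Write $f\sim f'$ if $f$ and $f'$ are distinct members of $\mathscr F_1$ whose footprints meet. For some $m=O(\varepsilon^{-2})$, each member has fewer than $m$ such conflicts. So $\mathscr F_1$ splits into $m$ conflict-free classes.

Now let $\eta:=\varepsilon/(12m)$, and let $r$ be the least power of two with $r\ge m/\eta$. Treat the classes in turn. To the surviving members $f$ of the current class, apply (1) with the matrices
$$\frac{\omega'}2\Big(A_f\oplus\frac1m\sum_{f'\sim f}A_{f'}\Big).$$
These sum to at most $I$ and have trace at most $\omega'\theta$. Since $r\omega'\theta=O(c_4\varepsilon^6)$ and $\eta^2=\Omega(\varepsilon^6)$, this is allowed if $c_4$ is small. Put the selected members in $\mathscr F$, and discard all members of later classes that conflict with them.

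Let $\rho:=r\omega'\le1/\theta$. The two diagonal blocks give, for this round,
$$\rho\sum_{\text{selected}}A_f\succeq\omega'\sum_{\text{surviving}}A_f-2\eta I,\qquad \omega'\sum_{\text{discarded}}A_f\preceq\frac{4m}rI\preceq4\eta I.$$
The loss over all rounds is at most $6m\eta I=(\varepsilon/2)I$. □

## 4. Packings of congestion two

In this section we pack solutions of a $\lambda$-instance. We use the parameters
$$D:=k^{c_5},\quad\ell:=10D^2,\quad q:=k^{c_6},\quad\sigma:=q\ell^{c_2},\quad g:=D\sigma,\quad M:=D^2\sigma,$$
together with $\alpha:=3/q$ and $\beta:=\alpha\ln M$. The integer $c_5\ge2$ is chosen in the proof of Theorem 12, independently of $c_6$. Since $M/q$ does not depend on $q$, we can then take the integer $c_6$ so large that, for all $k\ge2$,
$$\alpha\le\tfrac14,\qquad\beta\le\tfrac12,\qquad k^3\beta^2M\ln M\le10^{-3}.\tag{2}$$

### 4.1. Clusters

Delete all components without stubs. The *ports* of a vertex set $X$ are the edges of $\delta(X)$ and the stubs at $X$. Let $d(X)$ be their number, which is positive if $X\ne\emptyset$.

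Put $p:=1+\alpha$. Choose a partition of the vertex set into *clusters* $u$ that minimizes $\sum_ud(u)^p$. Since merging clusters does not help, every set $U$ of clusters satisfies
$$d\Big(\bigcup U\Big)^p\ge\sum_{u\in U}d(u)^p.\tag{3}$$
Let $u^+$ be the graph induced by $u$, with a leaf added for each port.

**Lemma 7.** *Each graph $u^+$ is connected, and its ports are $\frac1q$-well-linked. Two clusters $u,v$ with $d(u)\le d(v)<M$ are joined by at most $\beta d(u)$ edges.*

**Proof.** Split a cluster into two nonempty parts that hold $a\le b$ of its ports and are joined by $z$ edges. By minimality and the triangle inequality,
$$a+b\le\|(a+z,b+z)\|_p\le2^{1/p}a+(b-a)+2z.$$
As $2-2^{1/p}\ge\alpha/p$, we get $z\ge a/q$. Also $a+z\ge1$, so $z\ge1$. Moving a leaf of $u^+$ away from its neighbour adds one edge to a cut and moves only one port. This proves the first statement.

Now let $a=d(u)$ and $b=d(v)$, and let $z$ edges join $u$ and $v$. By (3) and the inequality $x^\alpha\ge1+\alpha\ln x$,
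$$a+b-2z\ge\|(a,b)\|_p\ge\frac{a^p+b^p}{(a+b)^\alpha}\ge a+b-\alpha a\ln\Big(1+\frac ba\Big)-\alpha b\ln\Big(1+\frac ab\Big).$$
Hence $2z\le\alpha a(\ln M+1)\le2\beta a$. □

For a real function $F$ on the clusters, let
$$\mathcal E(F):=\sum_{\text{edges }uv}(F(u)-F(v))^2+\sum_{\text{stubs}}F(u)^2.$$
The first sum runs over the edges between clusters. In the second, $u$ is the cluster of the stub. The next lemma is the standard passage from an isoperimetric inequality to a Sobolev inequality [16].

**Lemma 8.** *If $\pi$ is a probability distribution on the clusters with $\pi(u)\le d(u)/M$, then $\sum_u\pi(u)F(u)^2\le20\,\mathcal E(F)/M$.*

**Proof.** Put $r:=2/(1-\alpha)$, so that $rp=2(r-1)$. Let $h:=|F|^r$ and $N:=\sum_ud(u)h(u)^p$. By (3), each level set $U_t=\{u:h(u)>t\}$ satisfies $(\sum_{u\in U_t}d(u))^{1/p}\le d(\bigcup U_t)$. The inequalities of Minkowski and Cauchy–Schwarz give
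$$N^{1/p}\le\int_0^\infty d\Big(\bigcup U_t\Big)\,dt=\sum_{\text{edges }uv}|h(u)-h(v)|+\sum_{\text{stubs}}h(u)\le rN^{1/2}\mathcal E(F)^{1/2}.$$
Thus $N^{2/(rp)}\le r^2\mathcal E(F)$. By Jensen's inequality,
$$\sum_u\pi(u)F(u)^2\le(N/M)^{2/(rp)}\le r^2M^{2\alpha-1}\mathcal E(F).$$
Finally, $r^2M^{2\alpha}=r^2e^{2\beta}\le20$. □

### 4.2. Hubs and connectors

A cluster $u$ is *small* if $d(u)<g$ and *big* otherwise. A big cluster is *huge* if $d(u)\ge M$. In each big cluster, fix a $\sigma$-grouping of the ports into slots. The *cells* are the small clusters and the slots. Thus each port of a cluster belongs to one cell of that cluster.

Throughout this subsection we assume that
$$\lambda\ge M\text{ and no route lies inside a cluster that is not huge.}\tag{4}$$

Let $e(u):=|\delta(u)|$, and suppose $u$ is not huge. Every route with a stub at $u$ uses an edge of $\delta(u)$, and each edge serves at most $k-1$ routes. So $u$ has at most $k(k-1)e(u)$ stubs, and
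$$d(u)\le k^2e(u).\tag{5}$$
Such a cluster is *near* if at least half of its $e(u)$ edges go to huge clusters, and *far* otherwise.

We shall assign each far cluster to at most one layer. The *hubs* of layer $i$ are the huge clusters and the far clusters assigned to $i$. Put
$$w_i(a):=\begin{cases}1&\text{if $a$ is huge or near,}\\ kM/d(a)&\text{if $a$ is far and assigned to layer $i$,}\\0&\text{otherwise.}\end{cases}$$
For a cluster or slot $Z$, let $W_i(Z)$ be the sum, over the edges that are ports of $Z$, of the value of $w_i$ at the other end.

**Lemma 9.** *There is an assignment such that, for each layer $i$, each cluster $u$ that is not huge, and each slot $Z$ of $u$,*
$$e(u)/2\le W_i(u)\le2e(u)\quad\text{and}\quad W_i(Z)\le6\sigma.$$

**Proof.** Independently, assign each far cluster $a$ to at most one layer, each layer having probability $d(a)/(kM)$. Then $w_i(a)$ has mean 1. So $W_i(u)$ has mean $e(u)$, and $W_i(Z)$ has mean at most $3\sigma$.

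If $u$ has no far neighbour, the inequalities hold surely. Otherwise Lemma 7 gives $d(u)\ge1/\beta$, so both $e(u)$ and $\sigma$ are at least $1/(k^2\beta)$. By the same lemma, each far neighbour contributes at most $\beta kM$ to either sum. By Chernoff's bounds and (2), each inequality fails with probability at most
$$\exp\big(-1/(8k^3\beta^2M)\big)\le M^{-125}.$$
There are at most $k(M+2)$ inequalities for $u$, and they share random choices with those of at most $M^2$ clusters. The Lovász local lemma completes the proof. □

Fix such an assignment. An *$i$-attachment* from a cluster $u$ is the following random walk, which ends at a hub of layer $i$. If $u$ is huge, the walk is empty. Otherwise it takes an edge $ua$ with probability $w_i(a)/W_i(u)$. If $a$ is near, it takes a second edge, chosen uniformly among those from $a$ to huge clusters.

We now define a weighted multigraph $H$. Its vertices are $s$, $t$ and the pairs $(a,i)$, where $a$ is a hub of layer $i$. Its edges are called *connectors* and are of two kinds.

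(i) Take an edge between clusters $u$ and $v$, a layer $i$, and independent $i$-attachments from $u$ and $v$. If these end at $a$ and $b$, the edge and the attachments form a connector joining $(a,i)$ and $(b,i)$.

(ii) Take a stub of label $j$ at $u$, and independent $(j-1)$- and $j$-attachments from $u$. If these end at $a$ and $b$, the stub and the attachments form a connector joining $(a,j-1)$ and $(b,j)$. For $j=1$ the first attachment is omitted and that end is $s$. For $j=k$ the second is omitted and that end is $t$.

Each possible outcome is a connector, and its weight is its probability. Counting both ends of each edge, a connector uses at most 10 ports. Its *footprint* is the set of cells containing these ports, except that the last port of an attachment is ignored if it lies at a small hub. Footprints are nonempty, and every edge of a connector has a port in its footprint.

**Lemma 10.** *The connectors whose footprints contain a given cell have total weight $O(k^4g)$.*

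**Proof.** Fix a layer $i$. The $i$-attachments from a cluster $u$ weigh at most $d(u)$ in total. By (5) and Lemma 9, those with a given first edge $ua$ weigh at most $2k^2w_i(a)$. Thus weight at most $2k^2e(a)$ arrives at a near cluster $a$, and each second edge carries at most $4k^2$.

Let $Z$ be a cell of a cluster $u$, with $z\le g$ ports. The edges and stubs on which connectors are built contribute at most $z$. Second edges contribute at most $4k^2z$. First edges leaving $Z$ occur only if $u$ is not huge, and contribute at most $2k^2W_i(Z)\le4k^2g$.

First edges entering $Z$ contribute at most $2k^2zw_i(u)$, and nothing if $u$ is a small hub. If $w_i(u)>1$ and $u$ is big, then $zw_i(u)\le3\sigma kM/g=3kg$. In the remaining cases $zw_i(u)\le g$. Summing over the layers gives the bound. □

For $x\colon V(H)\to\mathbb R$, let $Q(x)$ be the weighted sum of the squared differences of $x$ along the connectors. Let $F_i(u)$ and $\operatorname{Var}_i(u)$ be the mean and variance of $x(a,i)$, where $a$ is the end of an $i$-attachment from $u$. Define the quadratic form
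$$L(x):=Q(x)+\sum_{i=1}^{k-1}\sum_{\text{stubs}}F_i(u)^2+\lambda\big(x(s)^2+x(t)^2\big).$$

**Lemma 11.** *For every vertex $y$ of $H$, we have $x(y)^2\le(8k+40)L(x)/M$. If $x$ is 0/1-valued with $x(s)=1$ and $x(t)=0$, then $Q(x)\ge\lambda$ and $L(x)\le Q(x)+k^2\lambda$.*

**Proof.** The connectors built on an edge $uv$ in layer $i$ contribute $(F_i(u)-F_i(v))^2+\operatorname{Var}_i(u)+\operatorname{Var}_i(v)$ to $Q(x)$. Hence
$$L(x)\ge\mathcal E(F_i)+\sum_ue(u)\operatorname{Var}_i(u).\tag{6}$$
The first statement holds for $s$ and $t$ because $\lambda\ge M$. For a huge cluster $a$ we have $x(a,i)=F_i(a)$, and Lemma 8 applies to the point mass at $a$.

Let $a$ be a far hub of layer $i$. It has $n\ge d(a)/(2k^2)$ edges to clusters that are not huge. Let $\pi(u)$ be the fraction of them that go to $u$. By Lemma 7 we have $d(a)\ge1/\beta$, and
$$\pi(u)\le\beta d(u)/n\le2k^2\beta^2d(u)\le d(u)/M.$$
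If $\pi(u)>0$, an $i$-attachment from $u$ ends at $a$ with probability at least $n\pi(u)w_i(a)/(2e(u))$. Therefore
$$e(u)\operatorname{Var}_i(u)\ge\frac M{4k}\,\pi(u)\big(x(a,i)-F_i(u)\big)^2.$$
With (6) and Lemma 8, this gives
$$x(a,i)^2\le2\sum_u\pi(u)\big(x(a,i)-F_i(u)\big)^2+2\sum_u\pi(u)F_i(u)^2\le\frac{8k+40}M\,L(x).$$

For the second statement, put $F_0:=1$ and $F_k:=0$. Squared differences now equal absolute differences. So an edge $uv$ contributes at least $|F_i(u)-F_i(v)|$ to $Q(x)$ in layer $i$, and a stub of label $j$ at $u$ contributes at least $|F_{j-1}(u)-F_j(u)|$. Along each route these terms sum to at least 1, and different routes use different terms. Thus $Q(x)\ge\lambda$. Finally, $L(x)-Q(x)\le(k-1)k\lambda+2\lambda\le k^2\lambda$. □

### 4.3. The packing

We can now prove the main result.

**Theorem 12.** *There is an absolute constant $c$ such that, for every undirected graph and every collection of $k\ge2$ nonempty groups with no common vertex,*
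$$\tau/k^{c}\le\nu_2\le2\tau.$$

**Proof.** Since $M=k^{O(1)}$, it suffices by Section 2.2 to show that every $\lambda$-instance has at least $\lambda/(2M^2)$ solutions with congestion two. We use induction on $\lambda$. If $1\le\lambda<M$, one route suffices.

Suppose a route lies inside a cluster $u$ that is not huge, and take it as one solution. At most $kM$ routes meet $u$. Delete $u$ and the stubs of these routes, and apply induction. This gives at least $1+(\lambda-kM)/(2M^2)\ge\lambda/(2M^2)$ solutions. We may therefore assume (4).

*Selecting paths in $H$.* By Lemma 11, $L$ is positive definite. For a connector $f$ with signed incidence vector $b_f$, put
$$A_f:=L^{-1/2}b_fb_f^{\top}L^{-1/2}.$$
The weighted sum of these matrices is at most $I$, since $Q\le L$. By Lemma 11,
$$\operatorname{tr}A_f=\max_{x\ne0}\frac{(b_f^\top x)^2}{L(x)}\le\theta:=\frac{4(8k+40)}M.$$
With $\Lambda$ from Lemma 10, we have $\theta\Lambda=O(k^5/D)$. Choose $c_5$ so that Lemma 6 applies with $\varepsilon:=1/(4k^2)$.

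We obtain a set $\mathscr F$ of connectors with disjoint footprints and a number $\rho\le M$. Suppose an $s$–$t$ cut with indicator $x$ is crossed by $n$ members of $\mathscr F$. By Lemma 11,
$$\rho n\ge Q(x)-\varepsilon L(x)\ge(1-\varepsilon)\lambda-\lambda/4\ge\lambda/2.$$
Hence $\mathscr F$ contains at least $\lambda/(2M)$ edge-disjoint $s$–$t$ paths of $H$.

An edge between clusters belongs to at most two members of $\mathscr F$, since each of them owns the cell at one of its ends. So at most $2g$ members end at any small hub, and at most $g$ of the paths pass through it. Divide the flow by $g$ and use flow integrality. We obtain at least $\lambda/(2Mg)$ edge-disjoint $s$–$t$ paths in $\mathscr F$, no two through the same small hub.

Keep only the connectors on these paths. None of them is a loop of $H$. If both attachments of a stub connector end in the same huge cluster, let the first serve for both ends. Every connector now has at most one port in each huge cluster.

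*Expanding the clusters.* In each big cluster $u$, let $B$ be the set of ports used by the connectors. The elements of $B$ in a slot all belong to one connector, so there are at most 10 of them. By Lemma 7, we can apply Lemma 4 to $u^+$. Afterwards we contract the pendant edges.

If $u$ is huge, the blocks are single ports. For each layer $i$, let $I_i$ and $O_i$ be the ports by which the paths enter and leave $(u,i)$. Lemma 4 joins them by some bijection, and we reconnect the paths at $(u,i)$ accordingly. Doing this at all huge clusters leaves the same number of edge-disjoint $s$–$t$ trails of $H$. It may also create closed trails, which we discard.

If $u$ is big but not huge, it has at most $10M/\sigma=\ell$ blocks. Join all blocks of the same trail in a chain, using one pair $(I_i,O_i)$ of singletons for each link.

If $u$ is small, give a spanning tree of $u$ to each trail with a port at $u$. There are at most two such trails: one whose connector has $u$ in its footprint, and one that uses $u$ as a hub.

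For each trail, take the edges of its connectors together with its pieces inside the clusters. This subgraph is connected. It is incident with stubs of all labels, because every $s$–$t$ trail of $H$ uses a stub connector of each label. We have seen that the congestion is two inside big clusters, inside small clusters and between clusters. The number of solutions is at least $\lambda/(2Mg)\ge\lambda/(2M^2)$. □

The theorem has a direct reading for the relaxation $P_1(G,\mathscr R)$ of [8]. This is the set of vectors $x\ge0$ that give weight at least 1 to the edges cut by each $\mathscr R$-partition. Replacing each edge $e$ by $Nx(e)$ parallel copies, we get the following.

**Corollary 13.** *Let $G$ and $\mathscr R$ be as in Theorem 12. Let $x\in P_1(G,\mathscr R)$, and let $N$ be a positive integer with $Nx$ integral. Then $2Nx$ dominates a sum of $\lceil N/k^c\rceil$ incidence vectors of $\mathscr R$-trees.*

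## 5. Conclusion

The blocking pair of $\mathscr R$-trees and $\mathscr R$-partitions satisfies a half-integral min–max relation up to a factor polynomial in the number of groups. By Proposition 2, there is no such relation for edge-disjoint trees.

Some dependence on $k$ is necessary. In a star with $2n$ leaves whose groups are all the $n$-sets of leaves, we have $\tau=n$ and $\nu_2\le3$. Our exponent $c$ is large, and we have not tried to optimize it.

The proof gives no polynomial-time algorithm, and it concerns edge capacities only. We leave open whether the packing can be found efficiently, and whether a linear bound holds when vertices, rather than edges, may be used twice.
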